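# A randomized $n^{\omega(2,1,1)+o(1)}\log(1/\varepsilon)$ primal–dual scaling algorithm for semidefinite programming with $O(n)$ constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a randomized primal–dual method for semidefinite programs with $m$ dense constraint matrices of order $n$. Started from a feasible pair in a wide neighbourhood of the central path, it reduces the duality gap by a factor $\varepsilon$ with $O(\log(1/\varepsilon))$ scalings. For $m=O(n)$, each scaling costs a polylogarithmic number of rectangular matrix products and an expected $n^{3+o(1)}$ further operations. In the real-number model, with spectral decompositions charged at $O(n^3)$, the expected total is then $n^{\omega(2,1,1)+o(1)}\log(1/\varepsilon)$. Here $\omega(2,1,1)$ is the exponent of multiplying an $n^2\times n$ matrix by an $n\times n$ matrix, which is also the exponent of the usual way of forming a single Newton system. The matrix multiplication bounds under which the best previous exponent is $3.25$ give an exponent below $3.125$ for the new method.

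*Keywords:* Semidefinite programming; Primal–dual interior point algorithm; Affine scaling; Random sampling; Arithmetic complexity

## 1. Introduction

Since the work of Karmarkar [14], interior point methods have alternated between two tasks. They scale the problem so that the current iterate is well centered, and they optimize over a simple region inscribed in the scaled cone. The scaling is the expensive task, so one wants as much progress from it as possible. Sturm and Zhang [21] replaced Dikin's sphere by a larger circular cone in the primal–dual scaled space. Their cone affine scaling method, extended to semidefinite programming in [4], halves the duality gap with $O(\sqrt n)$ scalings.

For linear programming, the factor $\sqrt n$ has since disappeared from the total cost. Cohen, Lee and Song [7] matched the best bound then known for a single dense linear system, up to a factor $n^{o(1)}\log(1/\varepsilon)$. Jiang, Kyng and Zöcklein [13] recently obtained $n^{\omega+o(1)}\log(1/\varepsilon)$ for every possible value of the matrix multiplication exponent $\omega$.

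For dense semidefinite programs with $m=\Theta(n)$ constraints, no such result has been available. The data consist of $\Theta(n^3)$ numbers, and one Newton system can be formed and solved in $n^{\omega(2,1,1)+o(1)}$ operations. Here $\omega(a,b,c)$ is the exponent of multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix. A method that reads the data in each of $\sqrt n$ iterations spends $n^{3.5}$ operations per halving of the gap. This bound was attained by Jiang et al. [12]; see [11] for larger $m$. Song and Zhang [19] then went below it by sampling, and reached the exponent $3.25$. They use matrix multiplication bounds announced in 2026, among them $\omega(2,1,1)<3.125$. The earlier published bound $\omega(2,1,1)<3.252$ is due to Le Gall and Urrutia [16].

In this paper we show that, for $m=O(n)$, halving the gap from a point in a wide neighbourhood of the central path takes an expected $n^{\omega(2,1,1)+o(1)}$ operations. The exponent is thus that of one Newton step, whatever its true value. If $\omega=2$, the cost is almost linear in the size of a dense input with $m=\Theta(n)$. The method obtains a constant reduction from each scaling. Its search direction is the average of $n^{1+o(1)}$ trial directions, each of which reads, on average, only $n^{2+o(1)}$ of the scaled data.

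Let $\mathcal S^n$ be the space of real symmetric matrices of order $n\ge2$, with $\langle X,Y\rangle=\operatorname{tr}XY$. We study the pair

$$(P)\qquad \min\{\langle C,X\rangle \mid \langle A_i,X\rangle=b_i\ (i=1,\dots,m),\ X\succeq0\},$$

$$(D)\qquad \max\Big\{b^{\mathrm T}y \;\Big|\; \sum_i y_iA_i+S=C,\ S\succeq 0\Big\},$$

where $A_1,\dots,A_m\in\mathcal S^n$ are linearly independent.

We count operations on real numbers and do not bound bit complexity. A uniform or Gaussian random number has unit cost. The spectral decomposition of a matrix in $\mathcal S^n$ is charged $O(n^3)$ operations. Let $\Phi(m,n)\ge mn^2+n^3$ bound the cost of each of the following tasks for $Y_1,\dots,Y_m\in\mathcal S^n$:

- forming all $D^{\mathrm T}Y_iD$ for a given $D$, or forming $\sum_iY_i^2$;
- forming the Gram matrix of the $Y_i$, or $m$ linear combinations of them;
- computing and inverting a Cholesky factor of order $m$.

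The first two items are matrix products with dimensions $\{mn,n,n\}$ and $\{m,m,n^2\}$. As $\omega(a,b,c)$ is symmetric in its arguments,

$$\Phi(m,n)=n^{\omega(2,1,1)+o(1)}\quad\text{for } m=O(n). \tag{1}$$

The Schatten $p$-norm is $\|\cdot\|_p$, so that $\|\cdot\|_1$ is the nuclear norm and $\|\cdot\|_\infty$ is the spectral norm. The Frobenius and Euclidean norms are written $\|\cdot\|$. We write $f\lesssim g$ if $f\le cg$ for an absolute constant $c$.

Section 2 develops the ingredients of the search direction, and Section 3 states the algorithm. Section 4 proves the complexity bound, for general $m$, and treats problems without a known starting point. Section 5 compares the method with earlier ones.

## 2. The sampled primal–dual direction

### 2.1. The scaled space

For $\mu>0$, let $\mathcal N(\mu)$ be the set of positive definite feasible pairs $(X,S)$ with

$$\lambda_{\min}(XS)\ge\mu,\qquad \langle X,S\rangle\le4n\mu .$$

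This is a one-sided wide neighbourhood of the kind introduced in [15]. Given such a pair, the Nesterov–Todd scaling [18] provides, in $O(n^3)$ operations, an invertible $D$ with

$$D^{-1}XD^{-\mathrm T}=D^{\mathrm T}SD=\sqrt\mu\,V,\qquad V\succeq I,\qquad \|V\|^2\le4n .$$

Let $B_1,\dots,B_m$ be an orthonormal basis of the span of the matrices $D^{\mathrm T}A_iD$. Put $\mathcal B(Y)=(\langle B_i,Y\rangle)_i$ and $\mathcal B^*z=\sum_iz_iB_i$.

As in [4,21], a search direction is a single matrix $P\in\mathcal S^n$. It splits into orthogonal components

$$P_s:=\mathcal B^*\mathcal B(P),\qquad P_x:=P-P_s .$$

The displacements

$$\Delta X=\sqrt\mu\,DP_xD^{\mathrm T},\qquad \Delta S=\sqrt\mu\,D^{-\mathrm T}P_sD^{-1} \tag{2}$$

preserve the equality constraints, and

$$\langle V+P_x,V+P_s\rangle=\|V\|^2+\langle V,P\rangle. \tag{3}$$

### 2.2. A long step

The following lemma lists what we need from a direction. Only the spectral norms of the two error terms have to be small.

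**Lemma 2.1.** *Suppose that $V+P_x=\bar X+\bar E-\bar G$ and $V+P_s=\bar S+\bar G$ for symmetric matrices satisfying*

$$\begin{bmatrix}\bar X&\frac{\sqrt3}{2}I\\ \frac{\sqrt3}{2}I&\bar S\end{bmatrix}\succeq0,\qquad \langle V,\bar X+\bar S\rangle\le6.25\,n,\qquad \|\bar E\|_\infty,\ \|\bar G\|_\infty\le0.03 .$$

*Then $(X+\frac12\Delta X,\ S+\frac12\Delta S)\in\mathcal N(0.81\mu)$.*

**Proof.** In the scaled space, the new pair $(X^+,S^+)$ is the average of $(\bar X,\bar S)$ and $(V+\bar E-\bar G,\ V+\bar G)$. Both matrices in the latter pair dominate $0.94I$. Hence $X^+,S^+\succ0$ and

$$\begin{bmatrix}X^+&aI\\ aI&S^+\end{bmatrix}\succeq0,\qquad a=\tfrac12\Big(\tfrac{\sqrt3}2+0.94\Big)>0.9 .$$

Taking a Schur complement gives $\lambda_{\min}(X^+S^+)\ge0.81$. Moreover, $P=\bar X+\bar S+\bar E-2V$ and $\operatorname{tr}V\le2n$. So (3), applied to $P/2$, gives

$$\langle X^+,S^+\rangle=\tfrac12\langle V,\bar X+\bar S+\bar E\rangle\le3.155\,n\le 4n\cdot0.81 .\qquad\square$$

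### 2.3. Nearly central pairs

A positive definite pair whose product is a prescribed multiple of $I$ is determined by its difference, through a matrix square root. We replace the square root by a rational function, which can be updated cheaply. The construction is the classical one by the trapezoidal rule, cf. [20].

**Lemma 2.2.** *Let $T\ge16$ and $\nu=\lceil8\ln T\rceil$. There is a rational function $\rho\ge0$ with the following properties.*

(i) *$\rho(\zeta)^2\le\zeta^2+4$ for all real $\zeta$, and $\rho(\zeta)^2\ge\zeta^2+3$ for $|\zeta|\le T^2$.*

(ii) *$\|\rho(Z')-\rho(Z)\|_1\le2\nu\|Z'-Z\|_1$ for all $Z,Z'\in\mathcal S^n$.*

(iii) *$\rho(Z)$ is determined by $2\nu^2+1$ resolvents of $Z$. Given these and a factorization of $Z'-Z$ with inner dimension $r\ge1$, one obtains the resolvents of $Z'$ and $\rho(Z')$ in $O(\nu^2n^2r)$ operations.*

**Proof.** Put $w=\sqrt{\zeta^2+7/2}$, $a_k=e^{k/\nu}$ and $A=e^\nu\ge T^8$. Define

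$$\rho(\zeta):=\frac2{\pi\nu}\sum_{|k|\le\nu^2}\frac{a_kw^2}{w^2+a_k^2}.$$

The same sum over all integers $k$ equals $\frac{w}{\pi\nu}\sum_k\operatorname{sech}(\ln w-k/\nu)$. By Poisson summation this is $w(1+\delta)$, where

$$|\delta|\le2\sum_{j\ge1}\operatorname{sech}(\pi^2j\nu)\le5A^{-9}.$$

The omitted terms are positive, and their total is at most $(1+w^2)/A$. Also $\rho\le\frac2{\pi\nu}\sum_{k\le\nu^2}a_k\le A$.

If $w\ge A$, then $\rho\le w$. If $w\le A$, then $\rho^2\le w^2+3|\delta|A^2\le w^2+\frac12$. If $|\zeta|\le T^2$, then $1\le w\le2T^2$, and

$$\rho^2\ge w^2-2|\delta|w^2-4w^3/A\ge w^2-\tfrac12 .$$

This proves (i).

With $d_k=\sqrt{a_k^2+7/2}$, the $k$th summand evaluated at $Z$ is

$$a_kI-\frac{a_k^3}{d_k}\operatorname{Im}\,(Z-\mathrm id_kI)^{-1}.$$

By the resolvent identity, its Lipschitz constant in the nuclear norm is at most $(a_k/d_k)^3\le1$. Summation gives (ii). Part (iii) follows from the Woodbury formula if $r\le n$, and from direct inversion otherwise. $\square$

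Define

$$X(Z):=\tfrac12(\rho(Z)+Z),\qquad S(Z):=\tfrac12(\rho(Z)-Z).$$

These matrices commute. By (i),

$$\langle X(Z),S(Z)\rangle\le n\ \text{ always},\qquad \begin{bmatrix}X(Z)&\frac{\sqrt3}{2}I\\ \frac{\sqrt3}{2}I&S(Z)\end{bmatrix}\succeq0\ \text{ if }\|Z\|_\infty\le T^2. \tag{4}$$

Our trial directions have the form $P=\rho(Z)-2V+E$, where $E$ accounts for sampling errors. We call $G:=V+P_s-S(Z)$ the *residual*. Then

$$V+P_x=X(Z)+E-G,\qquad V+P_s=S(Z)+G. \tag{5}$$

Substituting (5) in (3), and using (4) and $\|V\|^2\le4n$, we obtain

$$\langle V,\rho(Z)\rangle\le5n+\langle G,Z\rangle-\|G\|^2+\langle E,\ G+S(Z)-V\rangle. \tag{6}$$

The left-hand side is nonnegative. If $Z$ is moved against the past residuals, (6) will force their average to become small. It remains to do this without reading all of the data for each trial.

### 2.4. Sampling the residual

Let $q=2\lceil\ln n\rceil+2$, so that $q$ is even and $n^{2/q}\le3$. Put

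$$\Psi(\Gamma):=\tfrac12\|\Gamma\|_q^2,\qquad \nabla\Psi(\Gamma)=\Gamma^{q-1}/\|\Gamma\|_q^{q-2},\qquad\nabla\Psi(0)=0.$$

The uniform smoothness of Schatten norms [3] gives

$$\Psi(\Gamma+Y)\le\Psi(\Gamma)+\langle\nabla\Psi(\Gamma),Y\rangle+q\Psi(Y). \tag{7}$$

In particular, every square-integrable martingale difference sequence $(Y_k)$ in $\mathcal S^n$ satisfies

$$\mathbb E\,\Psi\Big(\sum_kY_k\Big)\le q\sum_k\mathbb E\,\Psi(Y_k). \tag{8}$$

We sample the residual in a basis of orthogonal matrices, as is done in low-rank matrix recovery [10]. Uniform sampling is then enough.

**Lemma 2.3.** *After $O(mn^2\log n)$ operations of preprocessing, the following holds. Given $z\in\mathbb R^m$ and $Y\in\mathcal S^n$, one can compute in $O(qn(m+n))$ operations a random symmetric estimate $\hat G$ of $G=\mathcal B^*z+Y$ with*

$$\mathbb E\hat G=G,\qquad \mathbb E\Psi(\hat G-G)\le\tfrac12\|G\|^2,\qquad \mathbb E\Psi(\hat G)\le2\|G\|^2 .$$

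**Proof.** Let $n\le N=2^d<2n$, and index the unit vectors of $\mathbb R^N$ by $\mathbb F_2^d$. For $a,b\in\mathbb F_2^d$, define a signed permutation matrix by $U_{ab}e_x=(-1)^{b\cdot x}e_{x+a}$. The matrices $U_{ab}/\sqrt N$ form an orthonormal basis of $\mathbb R^{N\times N}$. Let $F_{ab}$ be the symmetric part of the leading $n\times n$ block of $U_{ab}$. Then $\|F_{ab}\|_\infty\le1$, and

$$G=\frac1N\sum_{a,b}\langle G,F_{ab}\rangle F_{ab},\qquad\sum_{a,b}\langle G,F_{ab}\rangle^2=N\|G\|^2 .$$

For uniformly random $(a,b)$, the matrix $G'=N\langle G,F_{ab}\rangle F_{ab}$ therefore has mean $G$, and $\mathbb E\|G'\|_q^2\le3N\|G\|^2$. Hence $\mathbb E\Psi(G'-G)\le6N\|G\|^2$.

Let $\hat G$ be the average of $12qN$ independent copies of $G'$. The second claim follows from (8). The third follows from $\Psi(\hat G)\le2\Psi(G)+2\Psi(\hat G-G)$.

All numbers $\langle B_i,F_{ab}\rangle$ are tabulated in advance by fast Walsh–Hadamard transforms. Each $F_{ab}$ has $O(n)$ nonzero entries, so one sample costs $O(m+n)$. $\square$

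To use Lemma 2.2(iii), we need changes in $Z$ of low rank. They come from a Gaussian sketch, similar to the one used for matrix exponentials in [2].

**Lemma 2.4.** *Given $\Gamma\in\mathcal S^n$ and an integer $r\ge20$, one can compute in $O(qn^2r)$ operations a random symmetric matrix $L_r(\Gamma)$, factored with inner dimension $2r$, such that*

$$\mathbb E\|L_r(\Gamma)\|_1^2\lesssim\Psi(\Gamma),\qquad \mathbb E\|L_r(\Gamma)-\nabla\Psi(\Gamma)\|^2\lesssim\Psi(\Gamma)/r .$$

**Proof.** Put $L_r(0)=0$. For $\Gamma\neq0$, draw independent standard Gaussian vectors $g_1,\dots,g_r$ and let

$$Y=\frac1r\sum_k\Gamma^{q/2}g_kg_k^{\mathrm T}\Gamma^{q/2-1},\qquad \tau=\frac1r\sum_k\|\Gamma^{q/2}g_k\|^2,\qquad L_r(\Gamma)=\frac{Y+Y^{\mathrm T}}{2\tau^{1-2/q}} .$$

By homogeneity we may assume $\|\Gamma\|_q=1$. Then $\mathbb EY=\nabla\Psi(\Gamma)$, $\|\Gamma^{q/2}\|=1$ and $\|\Gamma^{q/2-1}\|^2\le n^{2/q}\le3$. Gaussian moment bounds give

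$$\mathbb E\|Y\|_1^4\lesssim1,\qquad\mathbb E\|Y-\mathbb EY\|^2\lesssim1/r.$$

The variable $\tau$ is a convex combination of variables distributed as $\chi^2_r/r$. By Jensen's inequality, $\mathbb E|\tau-1|^8\lesssim r^{-4}$ and, as $r\ge20$, $\mathbb E\tau^{-8}\lesssim1$. Thus

$$\mathbb E|\tau^{-(1-2/q)}-1|^4\le\mathbb E|\tau^{-1}-1|^4\lesssim r^{-2}.$$

Both claims now follow from the triangle and Cauchy–Schwarz inequalities. $\square$

### 2.5. Sampling the constraints

We also have to estimate $\mathcal B(\Delta)$ for changes $\Delta$ in $\rho(Z)$. We shall interpret the estimate as the exact value of $\mathcal B(\Delta+E)$. The matrix $E$ of least Frobenius norm is not good enough, because it may have a large spectral norm. The next lemma prepares a better choice by lowering the weight of a few directions. It is a matrix analogue of the reweighting that reduces leverage scores in [6].

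For $0\prec W\preceq I$ and $\theta>0$, define

$$M:=\big[\langle B_i,WB_jW\rangle\big]_{ij}+\theta I,\qquad \Lambda:=W\Big(\sum_{i,j}(M^{-1})_{ij}B_iW^2B_j\Big)W .$$

Write $M=LL^{\mathrm T}$ and $\tilde B_i=\sum_j(L^{-1})_{ij}B_j$. Then

$$\Lambda=\sum_i(W\tilde B_iW)^2,\qquad \operatorname{tr}\Lambda\le\sum_i\langle\tilde B_i,W\tilde B_iW\rangle\le m. \tag{9}$$

**Lemma 2.5.** *For an integer $r\ge2$, one can compute in $O(\Phi(m,n)\log r)$ operations a pair $(W,\theta)$ with*

$$\theta\le1/r,\qquad\Lambda\preceq(4m/r)I,\qquad\operatorname{rank}(I-W)\le r\lceil\log_2r\rceil .$$

**Proof.** Start from $W=I$ and $\theta=r$, where $\Lambda=\sum_iB_i^2/(1+r)\preceq(m/r)I$. We describe a round that divides $\theta$ by four and preserves $\Lambda\preceq(4m/r)I$.

Let $\Pi$ be the spectral projector of $\Lambda$ for the eigenvalues above $m/r$. Its rank is at most $r$, by (9). With $Q=I-\Pi/2$ we have $Q\Lambda Q\preceq(m/r)I$. Put

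$$W'=(WQ^2W)^{1/2},\qquad\theta'=\theta/4 .$$

Then $W^2/4\preceq W'^2\preceq W^2$. The square root is operator monotone, so $W/2\preceq W'\preceq W$, and hence $M'\succeq M/4$.

The inner sum in the definition of $\Lambda$ is monotone both in $M^{-1}$ and in $W^2$. Also, $W'=OQW$ for an orthogonal $O$, by the polar decomposition. Consequently,

$$\Lambda'\preceq4\,OQ\Lambda QO^{\mathrm T}\preceq(4m/r)I .$$

Finally, $W^2-W'^2=\frac34W\Pi W$ has rank at most $r$, and $I-W$ always has the same rank as $I-W^2$. So $\lceil\log_2r\rceil$ rounds suffice. By (9), each costs $O(\Phi(m,n))$. $\square$

**Lemma 2.6.** *Let $r\ge2$ be an integer. Preprocessing of cost $O(\Phi(m,n)\log r)$ yields a linear map $\mathcal R_r:\mathbb R^m\to\mathcal S^n$ with $\mathcal B\mathcal R_r=I$, which can be applied in $O(\Phi(m,n))$ operations and has the following property.*

*Given $\Delta\in\mathcal S^n$, one can compute a random vector $\mathcal B_r(\Delta)$ in an expected $O((m+n)^2r\log r)$ operations, such that $E:=\mathcal R_r(\mathcal B_r(\Delta)-\mathcal B(\Delta))$ satisfies*

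$$\mathbb EE=0,\qquad\mathbb E\|E\|^2\le\frac{2\|\Delta\|^2}r,\qquad\mathbb E\|E\|_\infty^2\lesssim\frac{q^2\|\Delta\|^2}{r^2}.$$

**Proof.** Take $(W,\theta)$ from Lemma 2.5. The map $\mathcal W(Y)=WYW+\theta Y$ is self-adjoint, its eigenvalues lie in $(0,2]$, and $M=\mathcal B\mathcal W\mathcal B^*$. Put $\mathcal R_r=\mathcal W\mathcal B^*M^{-1}$. Then $\mathcal B\mathcal R_r=I$ and

$$\|\mathcal R_rz\|^2\le2z^{\mathrm T}M^{-1}z. \tag{10}$$

Let $d=\operatorname{rank}(I-W)$. Choose a product $O$ of at most $d$ Householder reflections whose first $d$ columns span the range of $I-W$. Conjugate the standard orthonormal basis of $\mathcal S^n$ by $O$ to obtain a basis $(Y_e)$, and tabulate the vectors $f_e=\mathcal B(Y_e)$.

Call $e$ *light* if both of its indices exceed $d$. At most $nd$ indices $e$ are not light. For light $e$ we have $\mathcal W(Y_e)=(1+\theta)Y_e$, and therefore

$$\sum_{e\text{ light}}f_ef_e^{\mathrm T}\preceq M. \tag{11}$$

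We may assume $\Delta\ne0$. Put $x_e=\langle\Delta,Y_e\rangle$ and $s=r(m+n)$. Keep each $e$ independently with probability

$$\pi_e=\min\Big\{1,\ s\Big(\frac{x_e^2}{\|\Delta\|^2}+\frac1{n^2}\Big)\Big\}\ \text{ if $e$ is light},\qquad\pi_e=1\ \text{ otherwise}.$$

Let $\mathcal B_r(\Delta)$ be the sum of $(x_e/\pi_e)f_e$ over the kept indices. On the light indices this is entry sampling as in [1,19]. All $x_e$ are found in $O(n^2(d+1))$ operations. The expected number of kept indices is at most $2s+nd$, and each costs $O(m)$. This gives the stated cost.

We have $E=\sum_{e\text{ light}}\delta_e\mathcal R_rf_e$, where the $\delta_e$ are independent and centered, with

$$\mathbb E\delta_e^2\le\sigma^2:=\|\Delta\|^2/s,\qquad|\delta_e|\le n\|\Delta\|/(2s).$$

By (10) and (11),

$$\mathbb E\|E\|^2\le2\sigma^2m\le2\|\Delta\|^2/r,\qquad\|\delta_e\mathcal R_rf_e\|_\infty\le\|\Delta\|/r .$$

The matrix $\sum(\mathcal R_rf_e)^2$ is a monotone linear function of $\sum f_ef_e^{\mathrm T}$. By (11), we may therefore replace the $f_e$ by the columns of $L$, which $\mathcal R_r$ maps to $W\tilde B_iW+\theta\tilde B_i$. Since $\theta^2\sum_i\|\tilde B_i\|^2=\theta^2\operatorname{tr}M^{-1}\le\theta m$, we get

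$$\mathbb EE^2\preceq2\sigma^2(\Lambda+\theta mI)\preceq\frac{10\|\Delta\|^2}{r^2}I .$$

Independent centered matrices $N_k\in\mathcal S^n$ satisfy [22]

$$\mathbb E\Big\|\sum_kN_k\Big\|_\infty^2\lesssim q\Big\|\sum_k\mathbb EN_k^2\Big\|_\infty+q^2\,\mathbb E\max_k\|N_k\|_\infty^2 .$$

This gives the last claim. $\square$

The analysis depends on the spectral norm of $E$ decreasing like $1/r$, while the cost grows only like $r\log r$.

## 3. The algorithm

The trial directions are indexed by the leaves of a complete $\beta$-ary tree of height $J$. Leaves have height $0$. High nodes are few and are treated accurately, while low nodes are many and are treated cheaply.

With sufficiently large absolute integer constants $c_1$ and $c_2$, put

$$J=\lceil\sqrt{\ln n}\,\rceil,\qquad\beta=\lceil4q(c_2n)^{1/J}\rceil,\qquad T=\beta^J,$$

$$K=c_1qJ^2\nu^2\beta^2,\qquad r_j=K\beta^j,\qquad\eta_j=(4q)^{-j-1},$$

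where $\nu$ and $\rho$ are those of Lemma 2.2 for this $T$. Then

$$c_2(4q)^Jn\le T\le c_2(8q)^Jn=n^{1+o(1)},\qquad K=n^{o(1)}. \tag{12}$$

Each node $w$ carries a matrix $Z_w$, its resolvents, and a vector $z_w\in\mathbb R^m$. Every random estimate uses fresh randomness.

**Procedure Visit$(w)$.**

*Step 1* (Leaf). If $w$ is a leaf, return the estimate $\hat G_w$ of $G_w:=V+\mathcal B^*z_w-S(Z_w)$ given by Lemma 2.3.

*Step 2* (Children). Otherwise set $\Gamma:=0$, and let $j$ be the height of the children of $w$. For each child $u$ in turn, set

$$\Gamma_u:=\Gamma,\qquad H_u:=-\eta_jL_{r_j}(\Gamma_u),\qquad Z_u:=Z_w+H_u,$$

$$\Delta_u:=\rho(Z_u)-\rho(Z_w),\qquad z_u:=z_w+\mathcal B_{r_j}(\Delta_u),$$

and then set $\Gamma:=\Gamma+\mathrm{Visit}(u)$.

*Step 3* (Return). Return $\hat G_w:=\Gamma$.

At the root we take $Z=0$ and $z=\mathcal B(\rho(0)I-2V)$. For a node $u$ of height $j$ with parent $w$, define

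$$E_u:=\mathcal R_{r_j}\big(z_u-z_w-\mathcal B(\Delta_u)\big).$$

For a leaf $t$, let $\tilde E_t$ be the sum of the $E_u$ over the non-root nodes on the path from the root to $t$. Define

$$P_t:=\rho(Z_t)-2V+\tilde E_t,\qquad P:=\frac1T\sum_tP_t. \tag{13}$$

By telescoping, $\mathcal B(P_t)=z_t$. Thus $G_t$ is exactly the residual of $P_t$, and (5) and (6) hold for $(Z_t,\tilde E_t,G_t)$.

The individual matrices $E_u$ and $G_t$ are never formed. To obtain $P$, we accumulate $\sum_t\rho(Z_t)$ and, for each height, the sums of the $\Delta_u$ and of the $z_u-z_w$. By linearity, one application of $\mathcal B$ and of $\mathcal R_{r_j}$ for each height then suffices.

**Algorithm 1.**

Input: A pair $(X,S)\in\mathcal N(\mu)$ and a number $\varepsilon\in(0,\frac12]$.

Output: A feasible pair whose duality gap is at most $\varepsilon$ times the initial gap.

*Step 1* (Stopping test). If the required gap has been reached, stop.

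*Step 2* (Scaling). Compute $D$, $V$ and $B_1,\dots,B_m$. Carry out the preprocessing of Lemma 2.3, and that of Lemma 2.6 for $r_0,\dots,r_{J-1}$.

*Step 3* (Search direction). Call Visit at the root. Compute $P$ from (13) and $(\Delta X,\Delta S)$ from (2).

*Step 4* (Acceptance test). If $(X+\frac12\Delta X,\ S+\frac12\Delta S)\notin\mathcal N(0.81\mu)$, go back to Step 3.

*Step 5* (Update). Replace $(X,S)$ by this pair, set $\mu:=0.81\mu$, and go to Step 1.

Because of Step 4, randomness affects only the running time and not the correctness of the output.

## 4. Convergence analysis

We first show that Step 4 accepts with constant probability, and then count operations.

### 4.1. A bound on the residuals

Consider one execution of Step 3. Let $\mathcal T_j$ be the set of nodes of height $j$, and put

$$\mathcal G:=\sum_{t\in\mathcal T_0}\mathbb E\|G_t\|^2,\qquad\psi_j:=\sum_{u\in\mathcal T_j}\mathbb E\Psi(\hat G_u),\qquad\Omega:=\mathcal G+\sum_{j=1}^J\eta_{j-1}\psi_j .$$

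These quantities are finite, by induction over the order of computation and the moment bounds of Section 2. Lemma 2.3 gives $\psi_0\le2\mathcal G$. Hence $\eta_j\psi_j\le\Omega$ for all $j$.

For $u\in\mathcal T_j$ with $j<J$, write

$$N_u:=H_u+\eta_j\nabla\Psi(\Gamma_u)+E_u$$

for the sum of the two errors made at $u$. All errors can be bounded in terms of $\Omega$.

**Lemma 4.1.** *For $0\le j<J$,*

$$\sum_{u\in\mathcal T_j}\mathbb E\|H_u\|_1^2\lesssim\beta^2\Omega,\qquad\sum_{u\in\mathcal T_j}\mathbb E\|N_u\|^2\lesssim\frac{\nu^2\beta^2\Omega}{r_j},\qquad\sum_{u\in\mathcal T_j}\mathbb E\|E_u\|_\infty^2\lesssim\frac{q^2\nu^2\beta^2\Omega}{r_j^2}.$$

**Proof.** The matrix $\Gamma_u$ is the sum of the $\hat G_{u'}$ over the earlier siblings $u'$ of $u$. So $\Psi(\Gamma_u)\le\beta\sum_{u'}\Psi(\hat G_{u'})$, and

$$\eta_j^2\sum_{u\in\mathcal T_j}\mathbb E\Psi(\Gamma_u)\le\eta_j^2\beta^2\psi_j\le\beta^2\Omega .$$

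Lemma 2.4 now gives the first estimate. It also bounds the contribution of $H_u+\eta_j\nabla\Psi(\Gamma_u)$ to the second.

By Lemma 2.2(ii), $\|\Delta_u\|\le\|\Delta_u\|_1\le2\nu\|H_u\|_1$. The bounds involving $E_u$ follow from Lemma 2.6 and the first estimate. $\square$

**Lemma 4.2.** *If $c_1$ is large enough, then*

$$\sum_{t\in\mathcal T_0}\mathbb E\langle V,\rho(Z_t)\rangle+\tfrac14\Omega\le5nT .$$

**Proof.** Sum (6) over the leaves, and expand $Z_t$ and $\tilde E_t$ along the path to $t$. This gives

$$\sum_t\mathbb E\langle V,\rho(Z_t)\rangle\le5nT-\mathcal G+\Sigma_1+\Sigma_2+\Sigma_3, \tag{14}$$

where

$$\Sigma_1=-\sum_{u,t}\eta_{j(u)}\mathbb E\langle G_t,\nabla\Psi(\Gamma_u)\rangle,\qquad\Sigma_2=\sum_{u,t}\mathbb E\langle G_t,N_u\rangle,\qquad\Sigma_3=\sum_{u,t}\mathbb E\langle E_u,S(Z_t)-V\rangle .$$

Here $u$ runs over the non-root nodes, $j(u)$ is the height of $u$, and $t$ runs over the $\beta^{j(u)}$ leaves of the subtree of $u$.

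*The sum $\Sigma_1$.* The matrix $\Gamma_u$ is fixed before any leaf below $u$ is sampled. We may therefore replace $G_t$ by $\hat G_t$, and the sum of these over $t$ is $\hat G_u$. Applying (7) successively to the children $u$ of a node $w$ gives

$$-\sum_u\langle\hat G_u,\nabla\Psi(\Gamma_u)\rangle\le q\sum_u\Psi(\hat G_u)-\Psi(\hat G_w).$$

Since $q\eta_0=\frac14$ and $q\eta_j=\frac14\eta_{j-1}$,

$$\Sigma_1\le\sum_{j=0}^{J-1}\eta_j(q\psi_j-\psi_{j+1})\le\tfrac12\mathcal G-\tfrac34\sum_{j=1}^J\eta_{j-1}\psi_j .$$

Thus $\Sigma_1-\mathcal G\le-\frac12\Omega$.

*The sum $\Sigma_2$.* By the Cauchy–Schwarz inequality and Lemma 4.1,

$$|\Sigma_2|\le\sum_{j<J}\Big(\mathcal G\,\beta^j\sum_{u\in\mathcal T_j}\mathbb E\|N_u\|^2\Big)^{1/2}\lesssim\frac{J\nu\beta}{\sqrt K}\,\Omega\le\frac{\Omega}{\sqrt{c_1}} .$$

*The sum $\Sigma_3$.* The matrix $Z_u$ is fixed before $E_u$ is drawn, so $\mathbb E\langle E_u,S(Z_u)-V\rangle=0$. We may therefore replace $V$ by $S(Z_u)$. By Lemma 2.2(ii),

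$$|\langle E_u,S(Z_t)-S(Z_u)\rangle|\le2\nu\,\|E_u\|_\infty\sum_{u'}\|H_{u'}\|_1,$$

where $u'$ runs over the nodes strictly below $u$ on the path to $t$. Fix the height $j$ of $u$ and the height $i<j$ of $u'$. By Cauchy–Schwarz over the leaves and Lemma 4.1, the corresponding terms contribute at most

$$2\nu\Big(\beta^j\sum_{u\in\mathcal T_j}\mathbb E\|E_u\|_\infty^2\Big)^{1/2}\Big(\beta^i\sum_{u'\in\mathcal T_i}\mathbb E\|H_{u'}\|_1^2\Big)^{1/2}\lesssim\frac{q\nu^2\beta^2\,\beta^{(i+j)/2}}{r_j}\,\Omega\le\frac{q\nu^2\beta^2}K\,\Omega .$$

There are fewer than $J^2$ pairs $(i,j)$, so $|\Sigma_3|\lesssim\Omega/c_1$.

The implied constants do not depend on $c_1$ or $c_2$. For large $c_1$ we thus have $|\Sigma_2|+|\Sigma_3|\le\Omega/4$, and (14) gives the result. $\square$

**Lemma 4.3.** *If $c_2$ is also large enough, then Step 4 accepts with probability at least $1/10$.*

**Proof.** Let $\bar X,\bar S,\bar E,\bar G$ be the averages over the leaves of $X(Z_t)$, $S(Z_t)$, $\tilde E_t$ and $G_t$. By (5), the direction $P$ has the form required in Lemma 2.1. Since $\langle V,\rho(Z_t)\rangle\ge0$, Lemma 4.2 yields

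$$\mathbb E\langle V,\bar X+\bar S\rangle\le5n,\qquad\Omega\le20nT .$$

The matrices $\hat G_t-G_t$ are martingale differences, and $\sum_t\hat G_t$ is the value returned at the root. By (8) and Lemma 2.3,

$$\mathbb E\|T\bar G\|_\infty^2\le4\psi_J+2q\mathcal G\lesssim(4q)^J\Omega .$$

The matrices $\beta^{j(u)}E_u$, in the order in which they are drawn, are also martingale differences. Their sum is $T\bar E$. By (8) and Lemma 4.1,

$$\mathbb E\|T\bar E\|_\infty^2\le3q\sum_{j<J}\beta^{2j}\sum_{u\in\mathcal T_j}\mathbb E\|E_u\|_\infty^2\lesssim\frac{Jq^3\nu^2\beta^2}{K^2}\,\Omega\le q\Omega .$$

Finally, $J\beta\le T$, so

$$\mathbb E\max_t\|Z_t\|_\infty^2\le J\sum_u\mathbb E\|H_u\|_1^2\lesssim J^2\beta^2\Omega\lesssim nT^3 .$$

By (12), each of $\|\bar G\|_\infty^2$, $\|\bar E\|_\infty^2$ and $T^{-4}\max_t\|Z_t\|_\infty^2$ has expectation $\lesssim1/c_2$. For large $c_2$, Markov's inequality shows that

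$$\|\bar G\|_\infty\le0.03,\qquad\|\bar E\|_\infty\le0.03,\qquad\max_t\|Z_t\|_\infty\le T^2$$

hold together with probability at least $9/10$. The nonnegative variable $\langle V,\bar X+\bar S\rangle$ exceeds $6.25n$ with probability at most $4/5$. So all four bounds hold with probability at least $1/10$.

In that event, averaging (4) gives the block inequality of Lemma 2.1, and the step is accepted. $\square$

### 4.2. The complexity result

**Theorem 4.1.** *Let $(X^0,S^0)\in\mathcal N(\mu^0)$ and $0<\varepsilon\le\frac12$. Algorithm 1 returns a feasible pair with $\langle X,S\rangle\le\varepsilon\langle X^0,S^0\rangle$ after $O(\log(1/\varepsilon))$ scalings. In the model of Section 1, the expected number of operations is*

$$O\Big(\big(\Phi(m,n)\log^2n+n^{1+o(1)}(m+n)^2\big)\log(1/\varepsilon)\Big).$$

*For $m=O(n)$, this is $n^{\omega(2,1,1)+o(1)}\log(1/\varepsilon)$.*

**Proof.** The initial gap is at least $n\mu^0$. After $k$ accepted steps, the gap is at most $4n(0.81)^k\mu^0$. This bounds the number of scalings.

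Since $\log r_j=O(\log n)$, Step 2 costs $O(J\,\Phi(m,n)\log n)$.

In Step 3, a node of height $j<J$ has expected cost

$$O\big(r_j(q+\nu^2+\log r_j)(m+n)^2\big),$$

by Lemmas 2.2(iii), 2.4 and 2.6. This also covers the use of Lemma 2.3 at a leaf, and the running sums. There are $T/\beta^j$ such nodes, and $r_j=K\beta^j$. By (12), the whole tree therefore costs

$$O\big(JKT(m+n)^2\log^2n\big)=n^{1+o(1)}(m+n)^2$$

in expectation. Forming $P$ and testing the new pair costs $O(J\,\Phi(m,n))$.

For a given scaling, the executions of Step 3 are independent. By Lemma 4.3, at most ten are needed in expectation. This proves the general bound, and (1) gives the last statement. $\square$

A starting pair need not be known if approximate feasibility suffices. The following is a variant of the embedding used in [12].

**Corollary 4.1.** *Suppose that $C\ne0$ and that (P) has an optimal solution $X^*$ with $\operatorname{tr}X^*\le R$, where $R>0$ is known. For $0<\delta\le\frac12$, one can compute $X\succeq0$ with*

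$$\langle C,X\rangle\le\langle C,X^*\rangle+\delta R\|C\|_\infty,\qquad|\langle A_i,X\rangle-b_i|\le(n+3)\,\delta\,|b_i-R\operatorname{tr}A_i|\quad\text{for all } i.$$

*For $m=O(n)$, the expected number of operations is $n^{\omega(2,1,1)+o(1)}\log(1/\delta)$.*

**Proof.** Put $\hat C=C/\|C\|_\infty$. Consider positive semidefinite matrices of order $n+2$ with diagonal blocks $Y,\tau,\theta$. Minimize $\delta\langle\hat C,Y\rangle+\theta$ subject to

$$\langle A_i,Y\rangle+\theta\,(b_i/R-\operatorname{tr}A_i)=b_i/R\quad(i=1,\dots,m),\qquad\operatorname{tr}Y+\tau=n+1 .$$

These constraints are linearly independent. The identity matrix is feasible, and $\operatorname{diag}(I+\delta\hat C,1,1)$ is a feasible dual slack. This pair lies in $\mathcal N(\frac12)$.

Run Algorithm 1 until the gap is at most $\delta^2$. Comparison with the feasible point having $Y=X^*/R$ and $\theta=0$ gives

$$\delta\langle\hat C,Y\rangle+\theta\le\delta\langle\hat C,X^*\rangle/R+\delta^2 .$$

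Since $\operatorname{tr}Y\le n+1$, it follows that $0\le\theta\le(n+3)\delta$. The matrix $X=RY$ has both required properties. $\square$

## 5. Comparisons

The table lists exponents for dense problems with $m=\Theta(n)$. Logarithmic and $n^{o(1)}$ factors are omitted. The middle column uses the 2026 matrix multiplication bounds as quoted in [19, Fact 2.1]. None of our proofs depends on those bounds.

| Method | With the bounds used in [19] | If $\omega=2$ |
|---|---|---|
| Jiang et al. [12] | $3.5$ | $3.5$ |
| Song and Zhang [19] | $3.25$ | $3.25$ |
| Algorithm 1 | below $3.125$ | $3$ |

The exponent in [19] comes from balancing exact recomputation against sampling, so that analysis does not improve with faster multiplication. The operation count in [19] uses scalar square roots, whereas ours also allows $O(\log^2n)$ spectral decompositions of order $n$ per scaling, in expectation.

The improvement is not confined to $m=\Theta(n)$. Let $m=n^b$ with $3/4<b<4/3$. The exponent in [19] is $9/4+b$ for $b\le1$, and $2+5b/4$ for $b\ge1$. Using $\omega\le9/4$ and $\omega(2,1,1)<25/8$ as in [19], together with the convexity of $\omega(a,b,c)$, Theorem 4.1 gives at most

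$$\max\{3,\ 9/4+7b/8\}\ \text{ for } b\le1,\qquad\max\{1+2b,\ 7/4+11b/8\}\ \text{ for } b\ge1.$$

Both are strictly smaller. We claim no improvement outside this range, nor for sparse constraint matrices, whose sparsity the scaling destroys.

The cone affine scaling methods [4,21] choose $P$ from $V$ alone. Their step must be safe for every constraint subspace, and their iterates stay in a circular cone of angle $O(1/\sqrt n)$ around the identity. Algorithm 1 keeps their description of a step by a single matrix $P$, but lets $P$ depend on the subspace through samples. Its scaled iterates range over the inscribed cone $\{V\mid\lambda_{\min}(V)\ge\|V\|/(2\sqrt n)\}$, whose width does not shrink with $n$.

The outer structure is closest to that of Jiang, Kyng and Zöcklein [13] for linear programming. They also obtain a constant reduction from one projection, parametrize central pairs by their difference, and apply a randomized first-order method. Their method updates individual coordinates, which is possible because the orthant is a product of half-lines. Without sampling, the update $Z:=Z-G$ is essentially the Douglas–Rachford iteration on a barrier problem, an approach used in [17].

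Several tools in the inner procedure also have precedents. Updates by the gradient of a squared $q$-norm are standard in online learning [9]. Sampling from differences was used for matrix games in [5]. Entry sampling was used for low-accuracy semidefinite programming in [8], and for high accuracy, together with a tree over the iterations, in [19].To our knowledge, two features are new. The first is the restart of the update at every node of the tree, which bounds the movement of $Z$ in the nuclear norm on all time scales at once (Lemmas 4.1 and 4.2). The second is the reweighting that turns a sampling error into a change of the search direction with small spectral norm (Lemmas 2.5 and 2.6). These two norms are dual, and their pairing in $\Sigma_3$ is what allows the whole tree to be traversed, for $m=\Theta(n)$, at the cost of $n^{o(1)}$ passes over the data.

## References

[1] D. Achlioptas and F. McSherry, "Fast computation of low-rank matrix approximations," *Journal of the ACM* 54 (2007).

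[2] S. Arora and S. Kale, "A combinatorial, primal-dual approach to semidefinite programs," *Journal of the ACM* 63 (2016).

[3] K. Ball, E.A. Carlen and E.H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Inventiones Mathematicae* 115 (1994) 463–482.

[4] A.B. Berkelaar, J.F. Sturm and S. Zhang, "Polynomial primal-dual cone affine scaling for semidefinite programming," *Applied Numerical Mathematics* 29 (1999) 317–333.

[5] Y. Carmon, Y. Jin, A. Sidford and K. Tian, "Variance reduction for matrix games," in: *Proceedings of NeurIPS* (2019).

[6] M.B. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, "Uniform sampling for matrix approximation," in: *Proceedings of ITCS* (2015).

[7] M.B. Cohen, Y.T. Lee and Z. Song, "Solving linear programs in the current matrix multiplication time," *Journal of the ACM* 68 (2021).

[8] D. Garber and E. Hazan, "Sublinear time algorithms for approximate semidefinite programming," *Mathematical Programming* 158 (2016) 329–361.

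[9] C. Gentile, "The robustness of the $p$-norm algorithms," *Machine Learning* 53 (2003) 265–299.

[10] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Transactions on Information Theory* 57 (2011) 1548–1566.

[11] B. Huang, S. Jiang, Z. Song, R. Tao and R. Zhang, "Solving SDP faster: A robust IPM framework and efficient implementation," in: *Proceedings of FOCS* (2022).

[12] H. Jiang, T. Kathuria, Y.T. Lee, S. Padmanabhan and Z. Song, "A faster interior point method for semidefinite programming," in: *Proceedings of FOCS* (2020).

[13] S. Jiang, R. Kyng and G. Zöcklein, "Solving linear programs in truly matrix multiplication time," arXiv:2612.24403 (2026).

[14] N.K. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica* 4 (1984) 373–395.

[15] M. Kojima, S. Mizuno and A. Yoshise, "A primal–dual interior point algorithm for linear programming," in: N. Megiddo, ed., *Progress in Mathematical Programming: Interior Point and Related Methods* (Springer, New York, 1989) pp. 29–48.

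[16] F. Le Gall and F. Urrutia, "Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor," in: *Proceedings of SODA* (2018).

[17] T. Lin, S. Ma, Y. Ye and S. Zhang, "An ADMM-based interior-point method for large-scale linear programming," arXiv:1805.12344 (2018).

[18] Yu.E. Nesterov and M.J. Todd, "Self-scaled barriers and interior-point methods for convex programming," *Mathematics of Operations Research* 22 (1997) 1–42.

[19] Z. Song and R. Zhang, "Semidefinite programming faster than $n^{3.5}$," arXiv:2612.33657 (2026).

[20] F. Stenger, "Explicit, nearly optimal, linear rational approximation with preassigned poles," *Mathematics of Computation* 47 (1986) 225–252.

[21] J.F. Sturm and S. Zhang, "An $O(\sqrt nL)$ iteration bound primal–dual cone affine scaling algorithm for linear programming," *Mathematical Programming* 72 (1996) 177–194.

[22] J.A. Tropp, "The expected norm of a sum of independent random matrices: An elementary approach," in: *High Dimensional Probability VII* (Birkhäuser, 2016) pp. 173–202.
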